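# THE MEMORY COST OF TRANSFER FROM STREAMING DATA: A FISHER INFORMATION PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a heterogeneous stream, the best sources for the current batch may be a few unlabelled earlier batches from the same regime. We ask how much of their information a one-pass method can use. Suppose that $b$ batches of size $n$ have been seen in dimension $p$, each following a recurring heterogeneous model with probability $\epsilon$. If the history is stored, not knowing the labels adds only $O(\log(1/\epsilon)/n)$ to the squared error. We prove that in one pass it adds $\sqrt{y}/n$, where $y=\min\{p/(\epsilon^2b),p\}$. Up to logarithms, this rate is sharp for every memory size from $p$ to $p^2\min\{\epsilon,1/y\}$ bits. When $b=p/\epsilon$ and $\epsilon$ is polynomially small, matching the offline error requires $bp/\mathrm{polylog}(p)$ bits, which is essentially the size of the whole history. The lower bounds allow unlimited computation and use no hardness conjecture. They also hold for linear regression and for heterogeneity detection.

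## 1 INTRODUCTION

We work in the batch model of Anonymous (2026). Batches $D^{(1)},D^{(2)},\dots$ of $n$ observations arrive one at a time, and batch $t$ has parameter

$$\beta^{(t)*}=(1-A_t)\beta^*+A_t\theta^{(t)*}\in\mathbb R^p,\qquad A_t\overset{\rm iid}{\sim}\mathrm{Bernoulli}(\epsilon).$$

The labels $A_t$ are hidden. That paper keeps $O(p)$ numbers and improves the estimate for a heterogeneous batch by shrinking it towards an estimate of the center $\beta^*$.

When a heterogeneous regime recurs, its earlier occurrences are far better sources than the center. We study the simplest recurrence, $\theta^{(t)*}\equiv\theta^*$, and reveal $\beta^*$ and $\epsilon$ to the learner. A lower bound in this case applies to the general model as well. After $b$ batches a current batch arrives, and there are two tasks: (i) estimate its parameter when it is heterogeneous; (ii) decide whether it is heterogeneous.

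### 1.1 Related work

**Contamination and streaming.** Renewable estimation replaces past data by summary statistics (Luo & Song, 2020). For the central parameter, Diakonikolas et al. (2022) obtain dimension-free robustness with nearly linear memory under i.i.d. contamination. Our question concerns the heterogeneous parameter.

**Transfer learning and multi-task learning.** Adaptation to unknown informative sources is studied by Li et al. (2022), Duan & Wang (2023) and Chakraborty & Maity (2026). Blanchard et al. (2024) find related tasks by pairwise tests, which resolve squared distances of about $\sqrt p/n$. These works do not restrict memory.

**Computational gaps.** In Gaussian mixtures with rare components, recovery is possible well below the spectral threshold but is believed to be computationally hard (Lesieur et al., 2016; Banks et al., 2018). Rigorous evidence comes from restricted classes of algorithms, such as low-degree polynomials (Schramm & Wein, 2022; Even et al., 2024).

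**Memory lower bounds.** Communication arguments usually bound the product of sample size and memory, so they weaken in proportion to the memory (Steinhardt & Duchi, 2015; Dagan & Shamir, 2018; Dudeja & Hsu, 2024). Related tradeoffs for robust mean testing appear in arXiv:2612.42591. Quadratic memory barriers are known for parity learning (Raz, 2018) and nearly noiseless regression (Sharan et al., 2019).

We borrow from Raz the idea of stopping a computation once it knows too much. From Barnes et al. (2020) we borrow the use of the Fisher information of a message. Their bound for sub-Gaussian scores becomes trivial here once the message has $p$ bits.

### 1.2 Main contribution

We address the following question.

> *Can a learner that discards its data transfer as well as one that keeps them?*

It cannot, and we quantify the loss.

- **The one-pass rate.** We find the minimax error, up to logarithms, over a memory range that can be nearly quadratic in $p$ (Corollary 4(i)). To our knowledge, this is the first proof that the spectral threshold of a Gaussian mixture limits all one-pass algorithms over such a range.
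- **The history must be kept.** Attaining the offline error can require nearly as many bits as storing every batch mean (Corollary 4(ii)). This can approach $p^3$ bits for a $p$-dimensional parameter.
- **An information inequality.** While labels are unpredictable, a compression of a block of batches retains only about an $\epsilon$ fraction of its Fisher information, even if it uses far more than $p$ bits (Lemma 2).

### 1.3 Notation

Write $\ell=\log p$ and

$$x=\frac{p}{\epsilon^2b},\qquad y=\min\{x,p\}.$$

Throughout, $p$ exceeds an absolute constant and $\ell/p\le\epsilon\le1/2$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\gamma$ for the standard Gaussian law in the relevant dimension, KL for relative entropy, and $\mathrm I(\cdot\,;\cdot)$ for mutual information.

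## 2 THE BASIC CASE: POINT ESTIMATION

Let batch $t$ consist of $n$ independent $N(\beta^{(t)*},\mathbf I_p)$ vectors. Subtract $\beta^*$ from the batch mean and multiply by $\sqrt n$ to obtain

$$Y_t=A_t\mu+Z_t,\qquad \mu=\sqrt n(\theta^*-\beta^*),\qquad Z_t\sim\gamma. \tag{1}$$

Squared errors for $\theta^*$ are those for $\mu$ divided by $n$. With known labels, averaging gives $\|\hat\mu-\mu\|^2\asymp p/(\epsilon b)=\epsilon x$.

An *$s$-bit procedure* keeps a state

$$M_t=\Phi_t(M_{t-1},D^{(t)},\omega)\in\{0,1\}^s$$

and outputs a function of $(M_b,D^{(b+1)},\omega)$. The maps are arbitrary measurable functions. The random seed $\omega$ is not charged to memory.

### 2.1 Two simple algorithms

Put $k_0=\lceil\epsilon b/8\rceil$, $w=\log(1000b)$ and $a=2\sqrt{pw}+2w$. The offline *scan estimator* returns the average of largest norm among all averages of $k_0$ of the vectors $Y_1,\dots,Y_b$ (compare Butucea & Ingster, 2013). Its one-pass competitor is the following.

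**Algorithm 1** One-pass transfer by screening

1. Sum $Y_t$ over $t\le\lfloor b/2\rfloor$, and let $v$ be the unit vector in the direction of the sum.
2. Flag each later batch with $\langle v,Y_t\rangle>2\sqrt w$ or $\|Y_t\|^2>p+2a$. Keep the sum and the number of flagged vectors.
3. Return their average if at least $k_0$ were flagged, and $0$ otherwise.

**Proposition 1 (Upper bounds).** *Let $C/\epsilon\le b\le p/\epsilon^2$ and $\|\mu\|\le p$. With probability at least $0.9$:*

1. *The scan estimator satisfies $\|\hat\mu-\mu\|^2\le C(\epsilon x+\log(1/\epsilon))$.*
2. *Algorithm 1 satisfies $\|\hat\mu-\mu\|^2\le C(\epsilon x+\sqrt{y\ell}+\ell)$. If $\|\mu\|^2\ge C(\sqrt{y\ell}+\ell)$, its flag for the current batch equals $A_{b+1}$.*

*Algorithm 1 can be implemented with $C_0p\ell$ bits.*

Both estimators use standard ideas. The substance of this paper is the lower bound.

### 2.2 Theoretical guarantees

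Fix a signal level $1\le\rho\le\sqrt p/\ell$ and set

$$\tau^2=\rho/p,\qquad \Pi=N(0,\tau^2\mathbf I_p),\qquad \Lambda=\frac{p}{\rho\ell}. \tag{2}$$

Call a probability measure $\nu$ *diffuse* if $d\nu/d\Pi\le e^\Lambda$.

Stack $m$ consecutive vectors from (1) as the rows of $Y=S\mu^\top+Z$, where $S\in\{0,1\}^m$ holds their labels. For a finitely valued function $M$ of $Y$, the trace of its Fisher information is

$$J_M(\mu)=4\sum_z\big\|\nabla_\mu\sqrt{\mathbb P_\mu(M=z)}\big\|^2=\mathbb E_\mu\big\|\mathbb E_\mu[Z^\top S\mid M]\big\|^2. \tag{3}$$

With $k=\epsilon m$, we always have $J_M\le kp$, the information in the labelled block.

**Lemma 2 (Compression of a block).** *Suppose $\ell\le k\le\Lambda/\rho$ and $M$ takes at most $2^s$ values. For every diffuse $\nu$,*

$$\int J_M\,d\nu\le C_1(\epsilon s+\epsilon kp+k^2).$$

Roughly, $\epsilon s$ is what one gets by storing raw rows, and $\epsilon kp$ is what one gets by storing their sum. For $k\le\epsilon p$, no other function of the block does substantially better.

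**Theorem 3 (Memory lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose*

$$1\le\rho\le\frac{c}{\sqrt\ell}\min\left\{\sqrt{\frac p\ell},\ \sqrt x,\ \Big(\frac{p^2x\min\{1,\epsilon x\}}{s}\Big)^{1/4}\right\}, \tag{4}$$

*and draw $\mu\sim\Pi$. Then every $s$-bit procedure obeys both statements below.*

1. *Estimation: when $A_{b+1}=1$, its estimate has $\|\hat\mu-\mu\|^2>\rho/2$ with probability at least $0.9$.*
2. *Detection: its two error probabilities for testing $A_{b+1}=0$ against $A_{b+1}=1$ sum to at least $0.9$.*

Since $\|\mu\|^2\approx\rho$, simply reporting the center is optimal at these signal levels to within a factor of about two. The level $\|\mu\|^2=\sqrt x$ is the spectral threshold. There the covariance spike $\epsilon\|\mu\|^2$ equals $\sqrt{p/b}$.

Let $R(s)$ be the infimum of all $r$ for which some $s$-bit procedure has $\mathbb P(\|\hat\mu-\mu\|^2>r)\le1/4$ for every $\|\mu\|\le p$, when $A_{b+1}=1$. Let $R(\infty)$ be the same quantity without a memory limit.

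**Corollary 4 (The cost of discarding data).**

(i) *Let $C/\epsilon\le b\le p/\epsilon^2$ and $C_0p\ell\le s\le C_0p^2\ell\min\{\epsilon,1/y\}$. Then*

$$\frac c\ell\,(\epsilon x+\sqrt y)\le R(s)+1\le C\ell\,(\epsilon x+\sqrt y),$$

*whereas $R(\infty)\le C(\epsilon x+\log(1/\epsilon))$.*

(ii) *Let $b=\lfloor p/\epsilon\rfloor$. Then $R(\infty)\le C\log(1/\epsilon)$, whereas for every $s$,*

$$R(s)+1\ge\frac c{\sqrt\ell}\min\Big\{\epsilon^{-1/2},\ (bp/s)^{1/4}\Big\}.$$

Take $\epsilon=p^{-\alpha}$ in (ii), with $\alpha\in(0,1)$ fixed. A procedure within a polylogarithmic factor of the offline error then needs $s\ge bp/\mathrm{polylog}(p)$. The batch means consist of only $bp$ numbers. With known labels, one running average would have sufficed.

## 3 THE LINEAR MODEL SETTING

### 3.1 Model and assumptions

Now let batch $t$ be $(\mathbf X^{(t)},\mathbf y^{(t)})$, where

$$\mathbf y^{(t)}=\mathbf X^{(t)}\beta^{(t)*}+\sigma\mathbf e^{(t)},\qquad \mathbf e^{(t)}\overset{\rm iid}{\sim} N(0,\mathbf I_n).$$

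**Assumption 1 (Designs).** *The designs are independent of the labels and noise, and their law does not depend on $\theta^*$. With probability at least $0.99$, every $t\le b+1$ satisfies*

$$\kappa_0n\mathbf I_p\preceq\mathbf X^{(t)\top}\mathbf X^{(t)}\preceq\kappa_1n\mathbf I_p.$$

*The positive numbers $\sigma,\kappa_0,\kappa_1$ are known.*

This allows sub-Gaussian designs with uniformly well-conditioned, batch-dependent covariances when $n\gtrsim p+\log b$.

### 3.2 Guarantees and their statistical interpretation

**Theorem 5 (Online regression).** *Suppose Assumption 1 and (4) hold. Let $\theta^*=\beta^*+\sigma\mu/\sqrt{\kappa_1n}$ with $\mu\sim\Pi$. When the current batch is heterogeneous, every $s$-bit estimator satisfies*

$$\|\hat\theta-\theta^*\|^2>\frac{\sigma^2\rho}{2\kappa_1n}$$

*with probability at least $0.89$. The error probabilities of every $s$-bit heterogeneity test sum to at least $0.88$.*

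*Conversely, Proposition 1 holds under Assumption 1, with probability $0.89$, for the parameter $\sqrt{\kappa_0n}(\theta^*-\beta^*)/\sigma$.*

**Remark 1 (Renewable summaries).** A fixed number of $p\times p$ matrices, stored to logarithmic precision, occupies $O(p^2\ell)$ bits. At $b=\lfloor p/\epsilon\rfloor$, any method based on such summaries loses at least a factor $\epsilon^{-1/4}$, up to logarithms.

**Remark 2 (Alternating shifts).** The main experiments of Anonymous (2026) use shifts of the form $(-1)^t\mu$. Multiplying $Y_t$ by $(-1)^t$ turns that model into (1), so our results apply to it.

## 4 A WORKED EXAMPLE

Take $\epsilon=p^{-1/2}$ and $b=p^{3/2}$. Table 1 lists the resulting rates. They follow from the results above and are not simulations.

Table 1: Worst-case error $n\|\hat\theta-\theta^*\|^2$, ignoring logarithms.

| Resources | Error |
|---|---|
| Current batch only | $p$ |
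| One pass, any memory from $p$ to $p^{3/2}$ bits | $p^{1/4}$ |
| One pass, $p^2$ bits | between $p^{1/8}$ and $p^{1/4}$ |
| Stored history, $p^{5/2}$ numbers | $1$ |
| Known labels, $p$ numbers | $1$ |

## 5 CONCLUSION

Transfer from a recurring regime is statistically cheap if the labels are known or the history is stored. If neither is available, it can cost a polynomial factor, however much computation is allowed. The learner must compress each batch before it can tell whether that batch is relevant, and the compression destroys most of the information.

## A LIMITATIONS AND DIRECTIONS FOR FUTURE RESEARCH

**Intermediate memory.** Our bounds match in the range of Corollary 4(i), and at full storage in (ii). We do not know whether the exponent $1/4$ is sharp in between.

**Several passes.** Lemma 7 needs each batch to be fresh when it is read. The proof does not cover algorithms that revisit data.

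**Scope of the upper bounds.** Proposition 1 assumes one recurring regime and known $\beta^*$ and $\epsilon$. The scan estimator takes exponential time. No constants have been optimized.

## B PROOFS FOR SECTION 2

### B.1 Standard inequalities

Besides elementary Gaussian and binomial bounds, we use five facts.

**(F1)** (Gross, 1975.) For smooth $g$,

$$\int g^2\log\frac{g^2}{\int g^2d\Pi}\,d\Pi\le2\tau^2\int\|\nabla g\|^2d\Pi.$$

For the standard Gaussian, this reads $\mathrm{KL}(P\|\gamma)\le\frac12\mathbb E_P\|\nabla\log(dP/d\gamma)\|^2$.

**(F2)** (Talagrand, 1996.) A law $P$ can be coupled with $Q=N(u,\tau^2\mathbf I)$ at mean squared distance at most $2\tau^2\mathrm{KL}(P\|Q)$. The squared distance between their means obeys the same bound.

**(F3)** (Nelson, 1973.) Let $(U_j,V_j)$ be i.i.d. jointly Gaussian pairs with squared correlation at most $\tau^2$. For $q\ge1$,

$$\|\mathbb E[f(U)\mid V]\|_{L^q}\le\|f(U)\|_{L^{1+\tau^2(q-1)}}.$$

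**(F4)** (Tropp, 2012.) Let $X_j$ be independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le r$ and $\|\sum_j\mathbb EX_j\|\le u$. Then $\mathbb P(\|\sum_jX_j\|\ge3u)\le me^{-u/r}$.

**(F5)** (Fano's inequality.) If $Q(E)\le e^{-u}$, then $P(E)\le(\mathrm{KL}(P\|Q)+1)/u$.

### B.2 Diffuse priors

From (2), $\tau^2\Lambda=1/\ell$ and $\sqrt p\le\Lambda\le p/\ell$. Let $\mu\sim\nu$ with $\nu$ diffuse. For $u\ge4$,

$$\mathbb P(\|\mu\|^2>u\rho)\le e^{\Lambda-up/8}\le e^{-up/16}. \tag{5}$$

Hence $\mathbb E\|\mu\|^2\le5\rho$ and $\mathbb E\|\mu\|^4\le C\rho^2$. Write $K=\|S\|^2$ and $\bar\mu=\mathbb E[\mu\mid Y,S]$.

**Lemma 6 (Small posterior mean).** *Conditionally on any label vector $S$, of any length,*

$$\mathbb E\|\bar\mu\|^2\le\frac2\ell\Big(1+\frac{3K\rho}\Lambda\Big),\qquad \mathrm{KL}(P_{Y\mid S}\|\gamma)\le\frac K\ell\Big(1+\frac{3K\rho}\Lambda\Big).$$

*Proof.* Given $S$,

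$$\mathrm I(\mu;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid\mu,S}\|\gamma)=\tfrac12K\,\mathbb E\|\mu\|^2. \tag{6}$$

The expected divergence of the posterior from $\Pi$ is $\mathrm{KL}(\nu\|\Pi)+\mathrm I(\mu;Y)\le\Lambda+3K\rho$. So (F2) gives the first bound. The gradient of $\log(dP_{Y\mid S}/d\gamma)$ is $S\bar\mu^\top$, so (F1) gives the second. ∎

Until the end of B.3, assume $\ell\le k\le\Lambda/\rho$. Then $m\le p^2$ and $\mathbb P(K\ge100k)\le2^{-100k}\le p^{-30}$. Lemma 6 also yields

$$\kappa:=\mathbb E\,\mathrm{KL}(P_{Y\mid S}\|\gamma)\le Ck/\ell,\qquad \mathbb E[K^2\|\bar\mu\|^2]\le Ck^2. \tag{7}$$

**Lemma 7 (Labels are unpredictable).** *Let $q_i=\mathbb P(S_i=1\mid Y,S_1,\dots,S_{i-1})$. Then $\mathbb P(q_i>C_2\epsilon)\le p^{-20}$.*

*Proof.* The subscript $-i$ deletes row $i$. Let $\nu_i$ be the law of $\mu$ given $(S_{-i},Y_{-i})$. Put

$$f_i=\frac{d\nu_i}{d\Pi},\qquad L_i=\frac{d(\nu_i*\gamma)}{d\gamma}.$$

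Call an event negligible if its probability is $O(p^{-30})$.

**The other rows reveal little.** By Bayes' formula,

$$\log f_i(\mu)\le\Lambda+\log\frac{dP_{Y_{-i}\mid\mu,S_{-i}}}{d\gamma}(Y_{-i})+\log\frac{d\gamma}{dP_{Y_{-i}\mid S_{-i}}}(Y_{-i}).$$

Given $(\mu,S)$, the middle term is $N(u/2,u)$ with $u\le K\|\mu\|^2$. Outside a negligible event, $u\le400k\rho\le400\Lambda$ and the term is at most $400\Lambda$. By Markov's inequality, the last term exceeds $30\ell$ with probability at most $p^{-30}$. Thus $\{f_i(\mu)>e^{500\Lambda}\}$ is negligible.

**The likelihood ratio is bounded.** Let $Q=\Pi*\gamma$. Define $Tf(z)=\mathbb E[f(U)\mid U+G=z]$ for independent $U\sim\Pi$ and $G\sim\gamma$. Then $L_i=(dQ/d\gamma)\,Tf_i$. Split $f_i=f'+f''$, where $f'=f_i\mathbf 1\{f_i\le e^{500\Lambda}\}$. By (F3),

$$\|Tf'\|_{L^{\ell+1}(Q)}\le\|f'\|_{L^{1+\tau^2\ell}(\Pi)}\le e^{500\Lambda\tau^2\ell}=e^{500}.$$

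The label $S_i$ is independent of $(\mu,S_{-i},Y_{-i})$. So, given $(S_{-i},Y_{-i})$ and $S_i=1$, the row $Y_i$ has density $Tf_i$ with respect to $Q$.

Let $B=e^{1030}$. On $\{Tf_i>2B\}$, either $Tf_i\le2Tf''$, or both $Tf_i\le2Tf'$ and $Tf'>B$. The conditional probability that $Tf_i(Y_i)>2B$ is therefore at most

$$2\int f''d\Pi+2B^{-\ell}e^{500(\ell+1)}\le2\int f''d\Pi+2p^{-30}.$$

Its expectation is $O(p^{-30})$ by the first step.

Next,

$$\log\frac{dQ}{d\gamma}(z)\le\frac{\tau^2(\|z\|^2-p)}{2(1+\tau^2)}.$$

This is at most $1$ when $\|z\|^2\le p+2\ell\sqrt p$. By (5) and the chi-square tail bound, $Y_i$ satisfies that condition outside a negligible event, also given $S_i=1$. Hence

$$\mathbb P(L_i(Y_i)>2eB\mid S_i=1)\le p^{-20}.$$

**Conclusion.** We have

$$\mathbb P(S_i=1\mid Y,S_{-i})=\frac{\epsilon L_i(Y_i)}{1-\epsilon+\epsilon L_i(Y_i)}\le2\epsilon L_i(Y_i).$$

It follows that

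$$q_i\le4eB\epsilon+\mathbb P\big(S_i=1,\ L_i(Y_i)>2eB\mid Y,S_1,\dots,S_{i-1}\big).$$

The last term has mean at most $\epsilon p^{-20}$. Markov's inequality gives the claim with $C_2=4eB+1$. ∎

### B.3 Proof of Lemma 2

We hide the true labels among many equally plausible label vectors. These point in many directions, and a short message cannot be informative along all of them. Conditioning on posterior samples is in the spirit of pinning arguments (Montanari, 2008).

**Step 1: a coupling.** Let $N=\lceil C_3m\ell\rceil$, with $C_3$ chosen in Step 3. Put $S^1=S$. Given $Y$, draw $S^2,\dots,S^N$ independently from $P_{S\mid Y}$, using fresh randomness. Then $S^1,\dots,S^N$ are conditionally i.i.d. given $Y$.

Let $U=(M,S^1,\dots,S^N)$. Conditional independence gives $\mathrm I(Y;U)\le s+N\,\mathrm I(Y;S)$. Since $\kappa=\mathrm{KL}(P_Y\|\gamma)+\mathrm I(Y;S)$,

$$\mathbb E\,\mathrm{KL}(P_{Y\mid U}\|\gamma)=\mathrm{KL}(P_Y\|\gamma)+\mathrm I(Y;U)\le s+N\kappa.$$

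For each of the finitely many laws $P_{Y\mid U=u}$, fix a coupling with $\gamma$ as in (F2). Use the same coupling whenever two laws coincide. Generate $\tilde Y$ from $(Y,U)$ by this coupling, and set $\Delta=Y-\tilde Y$. The construction has three properties:

- $\tilde Y\sim\gamma$ is independent of $U$.
- $(U,\tilde Y)$ is independent of $\mu$ given $(Y,S)$.
- The law of $(\Delta,S^j)$ does not depend on $j$, because $P_{Y\mid U}$ is symmetric in the label vectors.

By (F2) and (7),

$$\mathbb E\|\Delta\|_F^2\le2(s+N\kappa)\le C(s+mk). \tag{8}$$

**Step 2: only displacement along $S$ matters.** We claim that

$$\int J_M\,d\nu\le4\,\mathbb E\|\Delta^\top S\|^2+2\,\mathbb E[K^2\|\bar\mu\|^2]. \tag{9}$$

Condition throughout this step on $S$, with $K\ge1$. The case $K=0$ contributes nothing. Put

$$X=\sqrt K\mu,\qquad W=Y^\top S/\sqrt K,\qquad \tilde W=\tilde Y^\top S/\sqrt K.$$

The vector $\tilde W$ is standard Gaussian and independent of $M$. By data processing and (6),

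$$\mathbb E\,\mathrm{KL}(P_{\tilde W\mid M,\mu}\|\gamma)=\mathrm I(\tilde W;\mu\mid M)\le\mathrm I(Y;\mu)\le\tfrac12\mathbb E\|X\|^2.$$

Changing the reference law to $N(X,\mathbf I_p)$ subtracts $\mathbb E\langle\tilde W,X\rangle-\frac12\mathbb E\|X\|^2$. Also $\mathbb E\langle W,X\rangle=\mathbb E\|X\|^2$. Therefore

$$\mathbb E\,\mathrm{KL}\big(P_{\tilde W\mid M,\mu}\,\|\,N(X,\mathbf I_p)\big)\le\mathbb E\langle W-\tilde W,X\rangle=\mathbb E\langle W-\tilde W,\sqrt K\bar\mu\rangle.$$

The equality uses the second property of the coupling. By (F2),

$$\mathbb E\big\|\mathbb E[\tilde W-X\mid M,\mu]\big\|^2\le\mathbb E\|W-\tilde W\|^2+K\,\mathbb E\|\bar\mu\|^2.$$

Writing $W-X=(W-\tilde W)+(\tilde W-X)$ gives

$$\mathbb E\big\|\mathbb E[W-X\mid M,\mu]\big\|^2\le4\,\mathbb E\|W-\tilde W\|^2+2K\,\mathbb E\|\bar\mu\|^2.$$

Multiply by $K$ and average over $S$. Since $Z^\top S=\sqrt K(W-X)$, the left side becomes $\mathbb E\|\mathbb E[Z^\top S\mid M,\mu,S]\|^2$. This dominates $\int J_M\,d\nu$ by (3) and Jensen's inequality, proving (9).

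**Step 3: the label vectors are spread out.** Define

$$\chi_i=\mathbf 1\Big\{q_i\le C_2\epsilon,\ \sum_{i'<i}S_{i'}<100k\Big\},\qquad \xi_i=\chi_i(S_i-q_i).$$

Given $Y$, the $\xi_i$ are martingale differences with variances at most $C_2\epsilon$. Thus

$$\mathbb E[\xi\xi^\top\mid Y]\preceq C_2\epsilon\mathbf I_m,\qquad \|\xi\|^2\le100k+1+C_2^2\epsilon^2m\le Ck.$$

Build $\chi^j$ and $\xi^j$ from $(Y,S^j)$ in the same way. Let $\mathcal E$ be the event that every $\chi_i^j$ equals $1$ and

$$\Big\|\sum_j\xi^j\xi^{j\top}\Big\|\le3C_2N\epsilon.$$

Apply (F4) conditionally on $Y$. For large $C_3$, the matrix bound fails with probability at most $p^{-20}$. Lemma 7 and a union bound then give $\mathbb P(\mathcal E^c)\le p^{-14}$.

On $\mathcal E$ we have $\|S^j-\xi^j\|^2\le C_2^2\epsilon^2m$ for all $j$. Consequently,

$$\frac1N\sum_j\|\Delta^\top S^j\|^2\le6C_2\epsilon\|\Delta\|_F^2+2C_2^2\epsilon^2m\|\Delta\|^2.$$

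Off $\mathcal E$, the left side is at most $m\|\Delta\|_F^2$. Since $\mathbb E\|\Delta\|_F^4\le C(mp)^2$, Cauchy–Schwarz bounds this part of its expectation by $Cm^2p\cdot p^{-7}\le1$.

Finally, $\Delta=S\mu^\top+Z-\tilde Y$ and $k\rho\le p$. The usual bound on the norm of a Gaussian matrix gives $\mathbb E\|\Delta\|^2\le C(m+p)$. By the third property of the coupling and (8),

$$\mathbb E\|\Delta^\top S\|^2\le C\big[\epsilon(s+mk)+\epsilon^2m(m+p)+1\big]\le C(\epsilon s+\epsilon kp+k^2).$$

Together with (7) and (9), this proves the lemma. ∎

### B.4 Proof of Theorem 3

Within-batch residuals are independent of the batch means and have a parameter-free law. Absorb them into the seed and fix the seed. It then suffices to treat deterministic procedures that read $Y_1,Y_2,\dots$. Below, $c$ is the constant in (4), and $C$ does not depend on it.

**Block length.** By (4), $c\Lambda/\rho\ge\ell$. Set

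$$k_*=\min\big\{\max\{\sqrt{\epsilon s},\ell\},\ c\Lambda/\rho\big\},\qquad m=\lceil k_*/\epsilon\rceil.$$

Then $k=\epsilon m\in[k_*,2k_*]$, so Lemma 2 applies if $c\le1/2$. Divide the history into $L=\lceil b/m\rceil$ blocks, padding the last with ignored rows. Assume $C_1\ge1$ and put

$$J_*=\min\{C_1(\epsilon s+\epsilon kp+k^2),\ kp\}\ge\ell.$$

Since $\ell\le\epsilon p$,

$$LJ_*\le kp+C_1\epsilon b\Big(\frac{\epsilon s}k+\epsilon p+k\Big)\le kp+C\epsilon b\Big(\epsilon p+\sqrt{\epsilon s}+\frac{\epsilon s\rho}{c\Lambda}\Big).$$

Divide by $\Lambda^2\ell=p^2/(\rho^2\ell)$ and use (4):

$$\frac{LJ_*}{\Lambda^2\ell}\le2c+C\Big(\frac{\rho^2\ell}x+\frac{\rho^2\ell}x\sqrt{\frac s{\epsilon p^2}}+\frac{s\rho^4\ell^2}{cxp^2}\Big)\le Cc. \tag{10}$$

In particular, $L\le Cc\Lambda^2$.

**A monitored transcript.** Lemma 2 needs the posterior to remain diffuse. We ensure this with a monitor that knows $\mu$ and may end our record of the run. The monitor does not affect the procedure.

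For a transcript $h$, let $f_h(\mu)$ be its probability given $\mu$. Its posterior density is $r_h=f_h/\int f_h\,d\Pi$. Transcripts of probability zero are discarded.

Choose a smooth $\varphi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,\Lambda/4]$, equals $\pi/2$ on $[\Lambda/2,\infty)$, and has $|\varphi'|\le7/\Lambda$. Set $\varphi(-\infty)=0$. The empty transcript is *live*. Extend each live transcript as follows.

1. Append the memory state after the next block, obtaining $h$.
2. Append an alarm bit, equal to $1$ with probability $\sin^2\varphi(\log r_h(\mu))$.
3. Terminate if the alarm sounds. Also terminate if its posterior probability given $h$ exceeded $1/2$. Otherwise the transcript remains live.

Every live transcript has posterior density at most $2e^{\Lambda/2}\le e^\Lambda$. Let $H$ be the transcript at termination, or after $L$ blocks.

**Information in the transcript.** Write $g_h=\sqrt{f_h}$. These functions are smooth, being products of the sines and cosines above and square roots of positive smooth probabilities. At any stage, define

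$$\mathcal J=4\sum_h\int\|\nabla g_h\|^2d\Pi,$$

where the sum runs over all current transcripts, including terminated ones.

Appending a symbol replaces a function $g$ by functions $gu_z$ with $\sum_zu_z^2=1$. The IMS localization identity, which follows by expanding the square, gives

$$\sum_z\|\nabla(gu_z)\|^2=\|\nabla g\|^2+g^2\sum_z\|\nabla u_z\|^2. \tag{11}$$

Given $\mu$ and a live transcript, the next block is fresh and the next state is a fixed function of it. By (3) and Lemma 2, appending the states increases $\mathcal J$ by at most $J_*$.

For an alarm bit, the last term of (11) equals

$$g_h^2\|\nabla\varphi(\log r_h)\|^2\le196\Lambda^{-2}\|\nabla g_h\|^2.$$

So appending the alarm bits multiplies $\mathcal J$ by at most $1+196\Lambda^{-2}$. At the end, (10) gives

$$\mathcal J\le LJ_*e^{196L/\Lambda^2}\le Cc\Lambda^2\ell.$$

Summing (F1) over the final transcripts yields

$$\mathrm I(\mu;H)\le\tau^2\mathcal J/2\le Cc\Lambda. \tag{12}$$

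**Termination is unlikely.** If the alarm sounds at $h$, then $\mu\in\{r_h>e^{\Lambda/4}\}$. This set is determined by $H$ and has $\Pi$-measure at most $e^{-\Lambda/4}$. Apply (F5) to the joint law of $(\mu,H)$ and the product of its marginals. By (12), an alarm has probability at most $Cc+4/\Lambda$.

Termination without an alarm is no more likely than an alarm, by rule 3. For small $c$, the final transcript is therefore live with probability at least $0.99$.

**The current batch.** Condition on a live final transcript. It contains $M_b$, and its posterior $\nu$ is diffuse.

For estimation, the law of $(\mu,Y_{b+1})$ has divergence at most $\Lambda+3\rho$ from $\Pi\otimes\gamma$. Under $\Pi\otimes\gamma$, the estimate is independent of $\mu$. A ball of given radius has the largest $\Pi$-measure when centered at $0$. Thus the event $\|\hat\mu-\mu\|^2\le\rho/2$ has probability at most $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$ under that law. By (F5), its true conditional probability is at most

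$$16(\Lambda+3\rho+1)/p\le C/\ell.$$

For detection, $Y_{b+1}$ has law $\gamma$ or $\nu*\gamma$. Lemma 6 with $K=1$ bounds their divergence by $4/\ell$. By Pinsker's inequality, the conditional error probabilities sum to at least $1-\sqrt{2/\ell}$.

Both claims follow for large $p$. ∎

### B.5 Proof of Proposition 1

Let $\Xi$ be the largest norm of an average of $k_0$ of the vectors $Z_1,\dots,Z_b$. Gaussian concentration and a union bound give, with probability $0.99$,

$$\Xi^2\le\frac C{k_0}\Big(p+\log\binom b{k_0}\Big)\le C(\epsilon x+\log(1/\epsilon)).$$

By convexity, averages over larger sets also have norm at most $\Xi$. With probability $0.99$, each half of the history has a heterogeneous fraction of at least $0.6\epsilon$, and hence at least $k_0$ heterogeneous batches.

**Scan.** Let $u$ be the heterogeneous fraction of the selected set. Comparison with a wholly heterogeneous set gives $u\|\mu\|+\Xi\ge\|\mu\|-\Xi$. The error is therefore at most $(1-u)\|\mu\|+\Xi\le3\Xi$.

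**Algorithm 1.** With probability $0.99$, every $t$ with $\lfloor b/2\rfloor<t\le b+1$ satisfies

$$|\langle v,Z_t\rangle|\le\sqrt{2w},\qquad |\langle\mu,Z_t\rangle|\le\|\mu\|\sqrt{2w},\qquad \big|\|Z_t\|^2-p\big|\le a.$$

On this event no central batch is flagged. Every heterogeneous batch in this range is flagged if $\|\mu\|^2\ge Ca$ or $\langle v,\mu\rangle\ge4\sqrt w$.

The vector $v$ is parallel to $\eta\mu+G$, where $G\sim\gamma$ and $\eta\ge\frac13\sqrt{p/x}$. With probability $0.99$, $|\langle G,\mu\rangle|\le3\|\mu\|$ and $\|G\|\le4\sqrt p$. If $x\le p$ and $\|\mu\|\ge18$, it follows that

$$\langle v,\mu\rangle\ge\frac{\|\mu\|^2}{2\|\mu\|+24\sqrt x}.$$

Since $w\le C\ell$, all flags are correct whenever $\|\mu\|^2\ge C(\sqrt{y\ell}+\ell)$. Thus the algorithm returns $0$ only if $\|\mu\|^2$ is below this level. Whenever it returns an average, its error is at most $\Xi$.

For the bit count, round coordinates to multiples of $p^{-10}$ before adding them to either sum. Since $b\le p^3$, this moves $G$ and the output by at most $p^{-8}$, which affects only constants. All coordinates have magnitude at most $2p$ with probability $0.99$. So $O(p\ell)$ bits suffice. ∎

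### B.6 Proof of Corollary 4

The upper bounds come from Proposition 1. Since $\Pi(\|\mu\|\le p)\ge0.99$, Theorem 3 gives $R(s)\ge\rho/2$ whenever (4) holds. If the right side of (4) is below $1$, the added $1$ in the corollary covers it.

In (i), the bound on $s$ gives $p^2x\min\{1,\epsilon x\}/s\ge y^2/(C_0\ell)$. Hence $R(s)+1\ge c\sqrt y/\ell$.

To obtain $R(s)\ge c\epsilon x$, draw $\mu\sim N(0,(\rho/p)\mathbf I_p)$ with $\rho$ a small multiple of $\epsilon x$. The labelled data have expected divergence $(\epsilon b+1)\rho/2$ from their law at $\mu=0$. This is a small multiple of $p$. By (F5), applied as at the end of B.4, the squared error exceeds $\rho/2$ with probability at least $0.9$.

In (ii), $1\le\epsilon x\le2$, $p^2x\ge bp$ and $p/\ell\ge1/\epsilon$. Substituting these into (4) gives the claim. ∎

## C PROOFS FOR THE LINEAR MODEL

*Proof of Theorem 5.* We convert each model into the other without using persistent memory.

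Given a stream (1), draw the designs using the seed. On the event in Assumption 1, set

$$\mathbf y^{(t)}=\mathbf X^{(t)}\Big(\beta^*+\frac{\sigma Y_t}{\sqrt{\kappa_1n}}\Big)+\sigma\zeta_t,\qquad \zeta_t\sim N\Big(0,\ \mathbf I_n-\frac{\mathbf X^{(t)}\mathbf X^{(t)\top}}{\kappa_1n}\Big),$$

with the $\zeta_t$ drawn independently. Given the designs, this is exactly the regression model with $\theta^*=\beta^*+\sigma\mu/\sqrt{\kappa_1n}$. Any $s$-bit regression procedure therefore yields an $s$-bit procedure for (1). Each of its error probabilities changes by at most $0.01$, so Theorem 3 gives the lower bounds.

Conversely, on the same event, add to each batchwise least-squares estimate an independent centered Gaussian vector with covariance

$$\sigma^2\big[(\kappa_0n)^{-1}\mathbf I_p-(\mathbf X^{(t)\top}\mathbf X^{(t)})^{-1}\big].$$

Subtract $\beta^*$ and multiply by $\sqrt{\kappa_0n}/\sigma$. The result follows (1) with the stated parameter, so Proposition 1 applies. ∎
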